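\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\av}{{\mathbf{E}}}
\newcommand{\D}{\bar{\Delta}}
\newcommand{\smax}{s_{\max}}
\newcommand{\im}{\mathrm{i}}
\allowdisplaybreaks

\title{Tight Age of Information Guarantees for Deficit Round Robin\\ Packet Spreading in Massive Scale Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
A cyclic schedule for $N$ sources can be designed in two steps: a convex program fixes how many times each source appears in the pattern, and a packet spreading algorithm fixes the order. The SAMS scheduler of Liyanaarachchi, Ulukus and Akar spreads packets by deficit round robin (DRR), with or without first grouping sources of equal counts, and comes with no performance guarantee. We determine how much weighted age of information (AoI) this step can lose, for arbitrary weights, independent packet errors, and independent service times with finite second moments. On every input, the weighted AoI of DRR is within absolute constant factors of a fluid lower bound plus a normalized sum of greatest common divisors of the counts. In units of the largest mean service time, and with no limit on the pattern size, the worst-case excess over the fluid bound is $\Theta(N)$ without grouping, and
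\[
\exp\Big((2\sqrt2+o(1))\sqrt{\log N\,\log\log\log N/\log\log N}\Big)
\]
with grouping. The latter drops to $\Theta(\log\log N)$ when the weights, mean service times and counts each vary by a bounded factor. If the mean service times differ, the results on grouping hold in expectation over a random order within each group. It follows that grouped SAMS with increasingly fine rounding is asymptotically optimal for comparable weights and service time statistics, but that without its fixed-point iterations it has no constant approximation ratio. Finally, random initial deficit counters reduce the expected excess to at most $1/2$ on every input, and no spreading algorithm has a smaller worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}
A monitor that tracks many remote processes over one shared channel has to decide in which order to poll them. The age of information (AoI) of a source is the time since its newest delivered sample was generated \cite{kaul,survey}, and an order is commonly judged by a weighted sum of the time-average ages, called the weighted AoI. With thousands of sources, or without feedback, it is attractive to compute a finite pattern off-line and to repeat it. Such a \emph{cyclic schedule} takes constant time per packet to run.

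Liyanaarachchi, Ulukus and Akar \cite{LUA} studied this design problem for sources with different weights, service times and packet error probabilities. For two sources they gave a near-optimal scheduler. For general $N$ they proposed a scheduler called SAMS, which works in two steps. Convex optimization and rounding give the number $K_n$ of appearances of source-$n$, which we call its \emph{count}. A version of deficit round robin (DRR) \cite{DRR} then puts these appearances in order. The authors noticed that DRR bunches sources with equal counts, and introduced a grouped variant that merges such sources until all counts are distinct. Their evidence for $N>2$ is numerical, and they give no lower bound for this case. This leaves two questions. How far can these schedules be from the optimum? Does grouping remove the bunching?

In this paper, we show that the answers are arithmetic. DRR lists the fractions $k/K_n$ in increasing order. Two sources therefore collide $\gcd(K_m,K_n)$ times per cycle, and colliding sources form a burst during which all others wait. We prove that these exact collisions, together with the transmission frequencies and service statistics, determine the weighted AoI up to constant factors. Making the counts distinct does not eliminate the collisions. It leads instead to an extremal problem on greatest common divisors (GCDs) of distinct integers, which has been studied for its connection to large values of the Riemann zeta function.

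We measure a spreading algorithm by its \emph{spreading loss}. This is the weighted AoI of its pattern minus the \emph{fluid value}, which is the weighted AoI that the same counts would give if every source could be spaced evenly. Let
\begin{align}
\Xi(N)=\exp\sqrt{\frac{\log N\,\log\log\log N}{\log\log N}} .
\end{align}
This function grows faster than any power of $\log N$ and slower than any power of $N$. Our contributions are listed below and in Table~\ref{tab:main}. When the mean service times differ, the statements on grouped DRR are in expectation over a random order within each group.
\begin{itemize}
\item For every input, the weighted AoI of DRR, with or without grouping, lies between $(F+\rho)/5$ and $23(F+\rho)$. Here, $F$ is the fluid value and $\rho$ is an explicit GCD sum (Theorem~\ref{thm:instance}).
\item In units of the largest mean service time, the worst-case loss of grouped DRR is $\Xi(N)^{2\sqrt2+o(1)}$ (Theorem~\ref{thm:main}), against $\Theta(N)$ without grouping (Theorem~\ref{thm:plain}). We show that this loss equals the extremal G\'al sum up to powers of $\log N$. The constant $2\sqrt2$ then comes from a theorem of de la Bret\`eche and Tenenbaum \cite{BT}.
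\item For \emph{balanced} inputs, in which the weights, mean service times and counts each vary by a bounded factor, the worst-case loss of grouped DRR is $\Theta(\log\log N)$ (Theorem~\ref{thm:balanced}). For this, we prove a sharp GCD sum estimate for integers of comparable size.
\item With random initial counters, the expected loss is at most $1/2$ for each source, and this constant is optimal among all spreading algorithms. Hence, a convex program gives the optimal weighted AoI of cyclic scheduling to within half of the largest mean service time, for every $N$ (Theorem~\ref{thm:random}).
\item With increasingly fine rounding, SAMS with grouping is asymptotically optimal when the weights and the service time statistics are comparable. Yet, for unit service times, fixed rational rounding parameters and no fixed-point iterations, its worst-case approximation ratio is $\Xi(N)^{2\sqrt2+o(1)}$ (Theorem~\ref{thm:sams}).
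\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case expected spreading loss with at most $N$ sources and unrestricted pattern size, in units of the largest mean service time.}\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & All inputs & $\beta$-balanced inputs, $\beta\ge9$ fixed\\ \hline
Plain DRR \cite[Algorithm~5]{LUA} & $\Theta(N)$ & $\Theta(N)$\\ \hline
Grouped DRR \cite[Algorithm~7]{LUA} & $\Xi(N)^{2\sqrt2+o(1)}$ & $\Theta(\log\log N)$\\ \hline
Random-start DRR & $1/2$ & at most $1/2$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} describes the model and the algorithms. Section~\ref{sec:analysis} relates the AoI to GCD sums. Sections~\ref{sec:plain} and~\ref{sec:grouped} treat spreading without and with grouping. Section~\ref{sec:sams} gives the consequences for SAMS, and Section~\ref{sec:conc} lists what remains open.

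\section{Related Work}\label{sec:related}
Scheduling for weighted AoI over slotted unreliable channels was studied in \cite{kadota}. Cyclic schedulers were developed in \cite{eywa} for equal service times with packet errors, in \cite{gau} for heterogeneous service times without errors, and in \cite{LUA} for both. We take the model, the basic AoI formula, and the plain and grouped algorithms from \cite{LUA}.

Essentially the same objective appears in data broadcast. The fluid value is a form of the square-root bound of \cite{ammar}. In \cite{hameed}, this bound is used with unequal lengths and errors, and the spreading is done by fair queueing. For unit lengths without errors, there is a $9/8$-approximation \cite{barnoy} and an approximation scheme \cite{KSY}; the latter also uses round robin within groups. For unequal lengths, \cite{KS} proves strong NP-hardness and gives a $3$-approximation. Other constructions nearly meet prescribed periods when all periods are long compared to the job lengths \cite{brakerski,bamboo}. Thus, it is known that the square-root bound can be approached in that regime. These works do not bound the loss of the DRR order.

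The DRR order is also the order of stride scheduling \cite{stride} and of Jefferson's apportionment method. For unit service times and no errors, the spreading loss is a weighted form of response time variability \cite{RTV}. Fair queueing is known to be bursty when many flows have equal rates \cite{wf2q}, and \cite{LUA} gives a similar example; Theorem~\ref{thm:plain} quantifies this effect. Periodic streams with independent uniform phases are a classical traffic model \cite{roberts}, and Theorem~\ref{thm:random} is an elementary use of that idea. Our main results concern distinct counts, for which we know of no earlier tight analysis.

The link between sawtooth functions and GCDs goes back to Franel \cite{franel}. G\'al \cite{gal} showed that the maximum of $\sum\gcd(a,b)^2/(ab)$ over sets of $N$ integers has order $N(\log\log N)^2$. The sums $\sum\gcd(a,b)/\sqrt{ab}$ were studied in \cite{ABS,BS}, and the logarithm of their normalized maximum was determined asymptotically in \cite{BT}. Our estimate for integers of comparable size borrows random multiplicative functions from Lewko and Radziwi\l\l{} \cite{LR}, the separation of small and large primes from \cite{GS}, and the extremal sets from \cite{gal}. The dyadic argument in Theorem~\ref{thm:instance} is the classical one of Rademacher and Menshov.

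\section{System Model}\label{sec:model}
\subsection{Sources and Patterns}
There are $N\ge2$ sources with weights $w_n>0$ that sum to one. A transmission of source-$n$ carries a fresh sample. It occupies the channel for a random time with mean $s_n>0$, second moment $q_n<\infty$ and variance $v_n$, and it is dropped with probability $p_n<1$. All service times and drops are independent, and the channel never idles. We write $u_n=1-p_n$, $\smax=\max_n s_n$, and $\sigma=\max_n q_n/s_n\ge\smax$.

A pattern is a finite sequence of sources, repeated forever, in which source-$n$ appears $K_n\ge1$ times. Its positions are called \emph{slots}, and its size is $K=\sum_nK_n$. Its mean duration and its transmission frequencies are
\begin{align}
H=\sum_nK_ns_n,\qquad f_n=K_n/H,
\end{align}
so that $\sum_ns_nf_n=1$. Let $\D_n$ be the mean AoI of source-$n$, let $\D=\sum_nw_n\D_n$, and let $\Delta^*$ be the infimum of $\D$ over all patterns.

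An \emph{input} is a network together with counts $K_1,\dots,K_N$. It is \emph{$\beta$-balanced} if $w_m\le\beta w_n$, $s_m\le\beta s_n$ and $K_m\le\beta K_n$ for all $m,n$. Logarithms are natural unless a base is shown, and $c,C$ denote positive constants whose dependence on parameters is shown by subscripts.

\subsection{Packet Spreading Algorithms}
Algorithm~\ref{alg:drr} is the DRR rule of \cite{LUA}, with the initial counters made part of the input.

\begin{algorithm}[t]
\caption{DRR packet spreading}\label{alg:drr}
\begin{algorithmic}
\State \textbf{Input:} counts $K_n$ and initial deficit counters $B_n\in[0,1)$
\For{$k=1$ \textbf{to} $K$}
\State choose $m$ minimizing $(1-B_m)/K_m$, and let $\delta$ be the minimum
\State $B_n\gets B_n+\delta K_n$ for all $n$
\State append source-$m$ to the pattern and set $B_m\gets0$
\EndFor
\end{algorithmic}
\end{algorithm}

We call the running sum of the increments $\delta$ the \emph{virtual time}. Counter $n$ grows at rate $K_n$ in virtual time and is reset when it reaches $1$. Hence, if its initial value is $B_n$, source-$n$ is appended at the virtual times $(k-B_n)/K_n$, $1\le k\le K_n$. Slots with the same virtual time form a \emph{block}. All our bounds hold for every rule of breaking ties within blocks. We consider three algorithms.
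\begin{itemize}
\item \emph{Plain DRR} starts with all counters at zero.
\item \emph{Grouped DRR} first regards each source as an \emph{item}. While two items have the same count, it takes the smallest repeated count $R$ and merges all $b\ge2$ items of that count into one item of count $bR$. It applies plain DRR to the final items, whose counts are distinct. Each merged item then hands its slots to its $b$ members in round robin order.
\item \emph{Random-start DRR} uses no grouping, and draws the initial counters independently and uniformly from $[0,1)$.
\end{itemize}
The round robin order within a group is not prescribed in \cite{LUA}. We take it to be uniformly random, independently for each merge. The symbol $\av$ denotes the average over the random choices of the off-line construction. When all $s_n$ are equal, our bounds for grouped DRR hold for every order, without averaging.

In all three algorithms, the virtual times of source-$n$ in the repeated pattern form a progression $t_{n,k}=\theta_n+k/K_n$, $k\in\mathbb Z$, for some offset $\theta_n$. For grouped DRR this holds because each member receives every $b$th term of the progression of its group.

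\section{AoI Analysis}\label{sec:analysis}
In this section, we first separate the effect of the counts from the effect of the order. We then bound the latter by a GCD sum.

\subsection{Fluid Value and Spreading Loss}
Let $x_{n,k}$ be the time at which the $k$th transmission of source-$n$ would end if every service time were equal to its mean. For the source under consideration, $G$ is a geometric random variable on $\{1,2,\dots\}$ with success probability $u_n$. Thus, $\e[G]=1/u_n$ and $\e[G^2]=(1+p_n)/u_n^2$.

\begin{lemma}\label{lem:aoi}
For every pattern,
\begin{align}
\D_n&=s_n+\frac{1+p_n}{2u_nf_n}+\frac12\sum_mf_mv_m+J_n,\label{eq:aoi}\\
J_n&=\frac{u_n}{2H}\sum_{k=1}^{K_n}\e\big[(x_{n,k+G}-x_{n,k}-G/f_n)^2\big].\label{eq:Jn}
\end{align}
Moreover,
\begin{align}
\D_n\ge\frac1{2H}\sum_{k=1}^{K_n}(x_{n,k+1}-x_{n,k})^2.\label{eq:gaps}
\end{align}
\end{lemma}
\begin{Proof}
By \cite[Section~4.2]{LUA}, $\D_n=s_n+\e[Y^2]/(2\e[Y])$. Here, $Y$ is the time from the end of transmission $k$ of source-$n$ to the end of its transmission $k+G$, where $k$ is uniform on $\{1,\dots,K_n\}$, and $k$, $G$ and the service times are independent. Given $k$ and $G$, the mean of $Y$ is $x_{n,k+G}-x_{n,k}$, and its variance is the sum of the variances of the slots it covers. As $k$ varies, each slot of the cycle is covered $G$ times. The averages over $k$ of this mean and this variance are therefore $G/f_n$ and $(G/f_n)\sum_mf_mv_m$. Hence, $\e[Y]=1/(u_nf_n)$ and
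\[
\e[Y^2]=\frac{1+p_n}{u_n^2f_n^2}+\frac{2J_n}{u_nf_n}+\frac{1}{u_nf_n}\sum_mf_mv_m,
\]
which gives \eqref{eq:aoi}. The square of a sum of $G$ gaps is at least the sum of their squares, so $\e[Y^2]\ge(u_nK_n)^{-1}\sum_k(x_{n,k+1}-x_{n,k})^2$. This gives \eqref{eq:gaps}.
\end{Proof}

Thus, $\D=F+J$, where the fluid value $F$ and the spreading loss $J\ge0$ are
\begin{align}
F=\sum_nw_n\Big(s_n+\frac{1+p_n}{2u_nf_n}\Big)+\frac12\sum_nf_nv_n,\qquad J=\sum_nw_nJ_n .
\end{align}
The function $F$ is convex in the frequencies. Its minimum $F^*$ over $f_n>0$ with $\sum_ns_nf_n=1$ is a lower bound on $\Delta^*$.

Our lower bounds for plain and grouped DRR use \emph{matched inputs}. These have deterministic unit service times, no drops, and weights proportional to $K_n^2$. By the Cauchy--Schwarz inequality, their counts are exactly optimal for the fluid problem:
\begin{align}
F=F^*=1+\frac{K^2}{2\sum_nK_n^2}.\label{eq:matched}
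\end{align}
The losses that we exhibit are therefore not caused by a poor choice of counts.

\subsection{Fourier Formulation}
Let $\psi(t)=t-\lfloor t\rfloor-1/2$, let $\|\cdot\|$ be the norm of $L^2[0,1]$, and define
\begin{align}
Z(t)=-\sum_ns_n\psi\big(K_n(t-\theta_n)\big).
\end{align}
This function has period $1$ and mean zero, and $|Z|\le N\smax/2$. It jumps up by $s_n$ at each $t_{n,k}$ and has slope $-H$ elsewhere. Thus, up to a constant, $Ht+Z(t)$ is the mean work scheduled by virtual time $t$. With a suitable time origin,
\begin{align}
x_{n,k}=Ht_{n,k}+z_{n,k},\qquad Z(t_{n,k}-)\le z_{n,k}\le Z(t_{n,k}).\label{eq:z}
\end{align}
More precisely, the intervals $[z_{n,k}-s_n,z_{n,k}]$ of the slots in the block at time $t$ tile $[Z(t-),Z(t)]$. Equation \eqref{eq:Jn} becomes
\begin{align}
J_n=\frac{u_n}{2H}\sum_{k=1}^{K_n}\e\big[(z_{n,k+G}-z_{n,k})^2\big].\label{eq:Jz}
\end{align}

In the rest of this section, the algorithm is plain or grouped DRR. The \emph{length} of source-$n$ is $s_n$, and the length of a merged item is the average of the lengths of its members. Let the final items have counts $Q_i$ and lengths $\ell_i$. For plain DRR, the final items are the sources themselves. The \emph{resonance index} of the input is
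\begin{align}
\rho=\frac1H\Big(\sum_{i\ne j}\ell_i\ell_j\gcd(Q_i,Q_j)+\sum_nK_ns_n^2\Big).\label{eq:rho}
\end{align}
Sums over pairs are always over ordered pairs. We will see that $\rho$ is the mean length of the block that contains a random instant, when service times are replaced by their means. For example, the counts $\{8,1,1,1,1\}$ with unit service times give $\rho=8/3$ without grouping and $\rho=5/3$ with grouping.

\begin{lemma}\label{lem:fourier}
For every $\delta>0$,
\begin{align}
\av\|Z(\cdot+\delta)-Z\|^2\le3\rho H\delta.\label{eq:incr}
\end{align}
In addition,
\begin{align}
\av\|Z\|^2\le\frac{\smax^2}{12}\Big(\sum_{i,j}\frac{\gcd(Q_i,Q_j)^2}{Q_iQ_j}+4N\Big).\label{eq:norm}
\end{align}
\end{lemma}
\begin{Proof}
For $\nu\neq0$, the $\nu$th Fourier coefficient of $Z$ is $\mu(\nu)/(2\pi\im\nu)$, where
\[
\mu(\nu)=\sum_ns_n\sum_{k=1}^{K_n}e^{-2\pi\im\nu t_{n,k}} .
\]
Consider a merge $\alpha$ of $b_\alpha$ items of count $R_\alpha$. Let $y_1,\dots,y_{b_\alpha}$ be the deviations of their lengths from the average, and put $d_\alpha=\sum_jy_j^2$. The merge lowers the sum of count times squared length, taken over all items, by $R_\alpha d_\alpha$. Therefore,
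\begin{align}
\rho H=\sum_{i,j}\ell_i\ell_j\gcd(Q_i,Q_j)+\sum_\alpha R_\alpha d_\alpha.\label{eq:rho2}
\end{align}

Undoing the merges one at a time gives $\mu(\nu)=\sum_{i:Q_i\mid\nu}\ell_iQ_i+\sum_\alpha\mu_\alpha(\nu)$. Here, $\mu_\alpha(\nu)=0$ unless $R_\alpha\mid\nu$, in which case
\[
\mu_\alpha(\nu)=R_\alpha e^{-2\pi\im\nu t_\alpha}\sum_jy_j\omega_j,\qquad \omega_j=e^{-2\pi\im\nu r_j/(b_\alpha R_\alpha)} .
\]
In this formula, $t_\alpha$ is the first virtual time of the merged item, and $r_j\in\{0,\dots,b_\alpha-1\}$ is the rank of member $j$ in the round robin order.

Since $\sum_jy_j=0$, averaging $\mu_\alpha(\nu)$ over the order of merge $\alpha$ gives zero. Also, $\mu_\alpha(\nu)$ depends only on the orders of $\alpha$ and of later merges. Hence, different merges give orthogonal terms. By symmetry, $\av|\sum_jy_j\omega_j|^2=d_\alpha(1-\av\,\omega_1\overline{\omega}_2)\le2d_\alpha$. It follows that
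\begin{align}
\av|\mu(\nu)|^2\le\Big(\sum_{i:Q_i\mid\nu}\ell_iQ_i\Big)^2+2\sum_{\alpha:R_\alpha\mid\nu}R_\alpha^2d_\alpha.\label{eq:spec}
\end{align}

At most $X\gcd(Q_i,Q_j)/(Q_iQ_j)$ integers in $[1,X]$ are common multiples of $Q_i$ and $Q_j$. By \eqref{eq:rho2} and \eqref{eq:spec}, $\sum_{1\le\nu\le X}\av|\mu(\nu)|^2\le2\rho HX$ for all $X>0$. Parseval's identity and partial summation now give
\begin{align*}
\av\|Z(\cdot+\delta)-Z\|^2&=2\sum_{\nu\ge1}\av|\mu(\nu)|^2\,\frac{\sin^2(\pi\nu\delta)}{\pi^2\nu^2}\\
&\le4\rho H\int_0^\infty\min\Big(\delta^2,\frac1{\pi^2x^2}\Big)dx=\frac8\pi\rho H\delta,
\end{align*}
which proves \eqref{eq:incr}. Similarly, $\|Z\|^2=\sum_{\nu\ge1}|\mu(\nu)|^2/(2\pi^2\nu^2)$, so \eqref{eq:spec} yields
\[
\av\|Z\|^2\le\frac1{12}\Big(\sum_{i,j}\ell_i\ell_j\frac{\gcd(Q_i,Q_j)^2}{Q_iQ_j}+2\sum_\alpha d_\alpha\Big).
\]
Finally, $d_\alpha\le b_\alpha\smax^2$ and $\sum_\alpha b_\alpha\le2\sum_\alpha(b_\alpha-1)\le2N$. This proves \eqref{eq:norm}.
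\end{Proof}

\subsection{The Weighted AoI of DRR}
Lemma~\ref{lem:fourier} controls $Z$ at a uniformly random time. The loss depends on $Z$ at the virtual times of one source, which may be exactly the times at which many items collide. The next theorem overcomes this with a maximal inequality.

\begin{theorem}\label{thm:instance}
For plain and grouped DRR, every input, every source-$n$ and every integer $h\ge0$,
\begin{align}
\av\D_n\ge\frac\rho4,\qquad \av J_n\le23(h+1)^2\rho+\frac{6}{4^hf_n}.\label{eq:both}
\end{align}
Consequently,
\begin{align}
\frac{F+\rho}5\le\av\D\le23(F+\rho),\qquad \av J_n\le23(\lceil\log_2N\rceil+1)^2\rho+6\smax.\label{eq:cons}
\end{align}
\end{theorem}
\begin{Proof}
\emph{Lower bound.} The length of a block is the sum of the mean service times of its slots. Source-$n$ appears at most once in a block, so the times $x_{n,k}$ cut each block into at most two pieces. The pieces are disjoint, and each lies within a gap of source-$n$. Hence, the sum of squared gaps in \eqref{eq:gaps} is at least half the sum of squared block lengths.

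Two final items $i\ne j$ share $\gcd(Q_i,Q_j)$ blocks per cycle. The source that fills a given slot of item $i$ has expected length $\ell_i$, and different final items are filled independently. The expected sum of squared block lengths is therefore $\rho H$, and \eqref{eq:gaps} gives $\av\D_n\ge\rho/4$.

\emph{Upper bound.} Put $\delta=1/K_n$ and $T=H\delta=1/f_n$, and define
\[
Z^*(t)=\sup_{0\le y\le\delta}|Z(t+y)-Z(t)| .
\]
For $t\in(t_{n,k}-\delta,t_{n,k})$, \eqref{eq:z} gives $|z_{n,k}-Z(t)|\le Z^*(t)$, and hence
\[
|z_{n,k+G}-z_{n,k}|\le Z^*(t)+Z^*(t+G\delta)+|Z(t+G\delta)-Z(t)| .
\]
Squaring, integrating over these $t$, and summing over $k$, we obtain
\[
\delta\sum_{k=1}^{K_n}(z_{n,k+G}-z_{n,k})^2\le6\|Z^*\|^2+3\|Z(\cdot+G\delta)-Z\|^2 .
\]
By \eqref{eq:Jz}, \eqref{eq:incr} and $u_n\e[G]=1$,
\begin{align}
\av J_n\le\frac3T\,\av\|Z^*\|^2+\frac92\rho.\label{eq:maximal}
\end{align}

Now divide $[0,\delta]$ into $2^h$ equal parts. Since $Ht+Z(t)$ is nondecreasing,
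\[
Z^*(t)\le\max_{0\le i\le2^h}|Z(t+i2^{-h}\delta)-Z(t)|+2^{-h}T .
\]
For $0\le l\le h$, the dyadic intervals of level $l$ are the $2^l$ equal parts of $[0,\delta]$. Each interval $[0,i2^{-h}\delta]$ is tiled by at most $h+1$ dyadic intervals. By the Cauchy--Schwarz inequality, the square of the maximum above is at most $h+1$ times the sum of the squared increments of $Z(t+\cdot)$ over all dyadic intervals. After integrating over $t$ and averaging, each level contributes at most $2^l\cdot3\rho H2^{-l}\delta=3\rho T$ to this sum. Thus,
\[
\av\|Z^*\|^2\le6(h+1)^2\rho T+2\cdot4^{-h}T^2,
\]
and \eqref{eq:maximal} gives \eqref{eq:both}.

\emph{Consequences.} We have $\av\D\ge\max(F,\rho/4)\ge(F+\rho)/5$. Taking $h=0$ and using $\sum_nw_n/f_n\le2F$ gives $\av\D\le13F+23\rho$. For the last claim, take $h=\lceil\log_2N\rceil$ if $T\le N^2\smax$. Otherwise, \eqref{eq:Jz} and $|Z|\le N\smax/2$ give $J_n\le N^2\smax^2/(2T)\le\smax/2$.
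\end{Proof}

If all $s_n$ are equal, then neither $Z$ nor the block lengths depend on the orders within groups. This is why no averaging is needed in that case.

\section{Packet Spreading Without Grouping}\label{sec:plain}
Without grouping, the initial counters make the difference between a loss that is linear in $N$ and a loss that is bounded. Both results start from one identity. Fix $n$, $k$ and $G$. For $m\ne n$, let $X_m$ be the number of slots of source-$m$ between transmissions $k$ and $k+G$ of source-$n$, and let $\lambda_m=GK_m/K_n$. Then,
\begin{align}
x_{n,k+G}-x_{n,k}-G/f_n=\sum_{m\ne n}s_m(X_m-\lambda_m).\label{eq:count}
\end{align}

\subsection{Random Initial Counters}
\begin{theorem}\label{thm:random}
For every input and every source-$n$, random-start DRR satisfies $\av J_n\le\smax/2$. Consequently,
\begin{align}
F^*\le\Delta^*\le F^*+\smax/2.\label{eq:sandwich}
\end{align}
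For every $c<1/2$, there is a two-source input on which every pattern with the given counts has $J>c\smax$.
\end{theorem}
\begin{Proof}
Condition on $G$ and on the initial counter of source-$n$. The variables $X_m$ are then independent, and $X_m$ takes values in $\{\lfloor\lambda_m\rfloor,\lceil\lambda_m\rceil\}$ with mean $\lambda_m$. Its variance is at most $\lambda_m$. By \eqref{eq:Jn} and \eqref{eq:count},
\begin{align}
\av J_n\le\frac{u_nK_n}{2H}\sum_{m\ne n}s_m^2\,\frac{K_m}{u_nK_n}=\frac12\sum_{m\ne n}f_ms_m^2\le\frac{\smax}2.\label{eq:half}
\end{align}
The frequency vectors of integer counts are dense in the feasible set of the fluid problem, so \eqref{eq:sandwich} follows.

For the last claim, take deterministic service times $s_1=k^{-2}$ and $s_2=1$, no drops, counts $K_1=k$ and $K_2=1$, and $w_2=1/k$. As $k\to\infty$, we have $H\to1$ and $F\to0$. In every pattern, each source has a gap of length at least $1$, so $\D\ge1/(2H)$ by \eqref{eq:gaps}.
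\end{Proof}

In particular, the loss $J$ of any pattern equals, to within $\smax/2$, the amount by which its weighted AoI exceeds that of the best pattern with the same counts. By Markov's inequality, one draw of the counters gives $J\le\smax$ with probability at least $1/2$. The pattern size, the $O(NK)$ construction time and the $O(1)$ runtime are those of plain DRR.

\subsection{Zero Initial Counters}
\begin{theorem}\label{thm:plain}
Plain DRR satisfies $J\le N\smax/2$ on every input. For every even $N$, there is a $9$-balanced matched input on which $J\ge N/160$ and $F^*=1+2N/5$.
\end{theorem}
\begin{Proof}
For any tie-breaking, $|X_m-\lambda_m|\le1$, and $X_m\in\{0,1\}$ if $\lambda_m<1$. The average of $X_m$ over $k$ is $\lambda_m$. Hence, the average of $(X_m-\lambda_m)^2$ is at most $\lambda_m$. Applying the Cauchy--Schwarz inequality to \eqref{eq:count} gives $N$ times the bound in \eqref{eq:half}.

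For the lower bound, let $M=N/2$ sources have count $3$, and let the other $M$ have count $1$. Then $H=4M$, and \eqref{eq:matched} gives $F^*=1+4M/5$. The blocks at virtual times $1/3$ and $2/3$ are adjacent, and each consists of the sources of count $3$. For these sources, the gap between the two blocks is $M$ on average, whereas $1/f_n=4M/3$. Their average $J_n$ is thus at least $(M/3)^2/(8M)=M/72$. Their total weight is $9/10$, so $J\ge M/80$.
\end{Proof}

By \eqref{eq:sandwich}, these inputs have $\liminf_{N\to\infty}\D/\Delta^*\ge65/64$. Plain DRR is therefore not asymptotically optimal, even with exactly optimal frequencies.

\section{Grouped Packet Spreading}\label{sec:grouped}
Let $\Lambda(N)$ be the supremum of $\av J/\smax$ for grouped DRR over all inputs with at most $N$ sources. Let $\Lambda_\beta(N)$ be the same supremum over $\beta$-balanced inputs. In this section, we determine the growth of both.

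\subsection{Arbitrary Inputs}
Taking suprema over nonempty sets $A$ of at most $N$ positive integers, define
\begin{align}
\Gamma(N)=\sup_A\frac1{|A|}\sum_{a,b\in A}\frac{\gcd(a,b)}{\sqrt{ab}},\qquad
\tilde\Gamma(N)=\sup_A\frac{\sum_{a,b\in A}\gcd(a,b)}{\sum_{a\in A}a}.\label{eq:gal}
\end{align}
Both lie between $1$ and $N$. Sharpening a result of Bondarenko and Seip \cite{BS}, de la Bret\`eche and Tenenbaum \cite[Th\'eor\`eme~1.1]{BT} proved that, as $N\to\infty$,
\begin{align}
\Gamma(N)=\Xi(N)^{2\sqrt2+o(1)}.\label{eq:BT}
\end{align}
They take $|A|=N$. The form above follows because $\Xi$ eventually increases to infinity. The quantity that arises in scheduling is $\tilde\Gamma$, so we first compare the two.

\begin{lemma}\label{lem:compare}
For $N\ge2$, each of $\Gamma(N)$ and $\tilde\Gamma(N)$ is at most $C\log N$ times the other.
\end{lemma}
\begin{Proof}
Split $A$ into the classes $A_j=A\cap[2^j,2^{j+1})$. On a single class, the two ratios in \eqref{eq:gal} agree within a factor of $2$. Let $r=\lceil2\log_2N\rceil$.

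If $a\in A_i$, $b\in A_j$ and $j-i>r$, then $b\ge N^2a$. Hence, $\gcd(a,b)/\sqrt{ab}\le1/N$ and $\gcd(a,b)\le b/N^2$. All such pairs, in both orders, contribute at most $1$ to either ratio.

Since $\gcd(a,b)=\sum_{d\mid a,\,d\mid b}\varphi(d)$, where $\varphi$ is Euler's function, both kernels are positive semidefinite. For either kernel, the sum over $A_i\times A_j$ is thus at most the average of the sums over $A_i\times A_i$ and $A_j\times A_j$. The pairs with $|i-j|\le r$ therefore contribute at most $2r+1$ times the total of the sums within classes.

Thus, either ratio for $A$ is at most $1$ plus $2r+1$ times its largest value on a class. That value is at most twice the supremum of the other ratio.
\end{Proof}

\begin{theorem}\label{thm:main}
As $N\to\infty$,
\begin{align}
\Lambda(N)=\exp\left((2\sqrt2+o(1))\sqrt{\frac{\log N\,\log\log\log N}{\log\log N}}\right).
\end{align}
The upper bound holds for each $\av J_n/\smax$ separately. The lower bound holds on matched inputs with distinct counts and $\Delta^*<3$.
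\end{theorem}
\begin{Proof}
For $y\ge0$, let $A_y$ be the set of counts of the final items with $\ell_i>y$. These counts are distinct, and there are at most $N$ of them. Since $\ell_i\ell_j\le\smax\min(\ell_i,\ell_j)$,
\begin{align*}
\sum_{i,j}\ell_i\ell_j\gcd(Q_i,Q_j)&\le\smax\int_0^\infty\sum_{a,b\in A_y}\gcd(a,b)\,dy\\
&\le\smax\tilde\Gamma(N)\int_0^\infty\sum_{a\in A_y}a\,dy=\smax\tilde\Gamma(N)H .
\end{align*}
Hence, $\rho\le(\tilde\Gamma(N)+1)\smax$, and \eqref{eq:cons} gives
\begin{align}
\av J_n\le C\,\tilde\Gamma(N)(\log N)^2\,\smax.\label{eq:up}
\end{align}

Conversely, choose $A$ with $|A|\le N-1$ whose second ratio in \eqref{eq:gal} is at least $\tilde\Gamma(N-1)/2$, and let $W=\sum_{a\in A}a$. Form the matched input with one source of count $a$ for each $a\in A$, and one source of count $2W$. The counts are distinct, so nothing is merged. We have $H=3W$ and $\rho\ge\tilde\Gamma(N-1)/6$. By \eqref{eq:matched}, $F=F^*\le17/8$, and so $\Delta^*<3$ by \eqref{eq:sandwich}. Theorem~\ref{thm:instance} gives
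\begin{align}
J=\D-F\ge\tilde\Gamma(N-1)/24-3.\label{eq:low}
\end{align}
Since $\log N=\Xi(N)^{o(1)}$, the theorem follows from \eqref{eq:up}, \eqref{eq:low}, Lemma~\ref{lem:compare} and \eqref{eq:BT}.
\end{Proof}

\begin{remark}
Theorem~\ref{thm:main} puts no limit on the pattern size, but $\D/\Delta^*$ is unbounded even when $K\le2N$. Let $A$ consist of twice the divisors of the product of the first $r$ primes. Its second ratio in \eqref{eq:gal} is the product of $(p+3)/(p+1)$ over these primes, which tends to infinity with $r$. Add $3W$ sources of count $1$ to the input above, keeping it matched. They merge into one item of count $3W$, and no other merge occurs. Then $K=6W\le2N$ and $\Delta^*\le6$, while $\rho$ is at least one sixth of the product.
\end{remark}

\subsection{Balanced Inputs}
The lower bound of Theorem~\ref{thm:main} uses a source that is served far more often than most of the others. When there is no such source, a different GCD sum takes over. For a finite set $A$ of positive integers, let
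\begin{align}
S(A)=\sum_{a,b\in A}\frac{\gcd(a,b)^2}{ab},\qquad Z_A(t)=-\sum_{a\in A}\psi(at).
\end{align}
The Parseval computation in Lemma~\ref{lem:fourier} gives Franel's identity $\|Z_A\|^2=S(A)/12$. For unrestricted sets of size $N$, $S(A)/N$ can have order $(\log\log N)^2$ \cite{gal}. The next two lemmas show that the exponent is $1$ for integers of comparable size. Below, $\Omega(a)$ is the number of prime factors of $a$, counted with multiplicity.

\begin{lemma}\label{lem:short}
If $N\ge16$, $A\subset[X,2X)$ and $|A|\le N$, then $S(A)\le C|A|\log\log N$.
\end{lemma}
\begin{Proof}
For $m,m'\in A$, write $m/m'=b/a$ in lowest terms. Then $am=bm'$, the pair contributes $1/(ab)$, and $a,b$ are within a factor of $2$. If $2^{j-1}<\max(a,b)\le2^j$, then $ab\ge4^j/8$. Hence,
\begin{align}
S(A)\le8\sum_{j\ge0}4^{-j}I(2^j),\label{eq:energy}
\end{align}
where $I(B)$ counts the solutions of $am=bm'$ with $1\le a,b\le B$ and $m,m'\in A$.

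Let $\xi$ be the completely multiplicative function whose values at the primes are independent and uniform on the unit circle. Put $U=\sum_{m\in A}\xi(m)$ and $V=\sum_{a\le B}\xi(a)$, so that $I(B)=\e|UV|^2$. Let $k=\max(8,\lceil\log N\rceil)$, and write $\|V\|_{2k}=(\e|V|^{2k})^{1/(2k)}$. Since $\e|U|^2=|A|$ and $|U|\le|A|$, H\"older's inequality gives
\begin{align}
I(B)\le\big(\e|U|^{2k/(k-1)}\big)^{(k-1)/k}\|V\|_{2k}^2\le|A|^{1+1/k}\|V\|_{2k}^2\le e|A|\,\|V\|_{2k}^2.\label{eq:holder}
\end{align}

Let $y=k^2$. Call an integer \emph{smooth} if all its prime factors are at most $y$, and \emph{rough} if all of them exceed $y$. A rough integer $r$ has $k^{\Omega(r)}\le\sqrt r$. Any integer $a$ has at most $k^{\Omega(a)}$ ordered factorizations into $k$ factors. Counting the solutions of $r_1\cdots r_k=r_1'\cdots r_k'$ therefore gives
\[
\e\Big|\sum_{r\le x,\ r\text{ rough}}\xi(r)\Big|^{2k}\le\Big(\sum_{r\le x,\ r\text{ rough}}k^{\Omega(r)}\Big)^k\le x^{3k/2}.
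\]
Each integer is uniquely a smooth integer times a rough one. By the triangle inequality,
\[
\|V\|_{2k}\le\sum_{d\le B,\ d\text{ smooth}}(B/d)^{3/4}.
\]

Put $\eta=1/(2\log y)\le1/8$. The number of smooth integers up to $x\ge1$ is at most $Cx^{1-\eta}$, with $C$ absolute. This is \cite[Theorem~III.5.1]{tenenbaum} for $x\ge y$, and it is trivial for $x<y$. Splitting the last sum into the ranges $2^i\le d<2^{i+1}$, we get
\[
\|V\|_{2k}\le CB^{3/4}\sum_{i\ge0:\,2^i\le B}2^{i(1/4-\eta)}\le C'B^{1-\eta}.
\]
By \eqref{eq:energy} and \eqref{eq:holder}, $S(A)\le C|A|\sum_{j\ge0}4^{-\eta j}\le C'|A|/\eta$. Finally, $1/\eta=4\log k=O(\log\log N)$.
\end{Proof}

\begin{lemma}\label{lem:example}
Fix $\gamma\in(1,2]$. For all large $N$, there are $X>0$ and a nonempty set of integers $A\subset[X,\gamma X)$ with $|A|\le N/2$ and $S(A)\ge c_\gamma|A|\log\log N$.
\end{lemma}
\begin{Proof}
Let $y=\lfloor\sqrt{\log N}\rfloor$ and $h=\lceil4\log_2y\rceil$. Let $\mathcal M$ be the set of integers whose prime factors are at most $y$ and have exponents less than $h$. Then $|\mathcal M|\le h^y\le N/2$ for large $N$. For coprime $a,b\le y$, the number $mb/a$ lies in $\mathcal M$ for all but a fraction $\Omega(ab)/h\le1/2$ of the elements $m\in\mathcal M$.

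Partition $\mathcal M$ by the intervals $[\gamma^{i+t},\gamma^{i+1+t})$, $i\in\mathbb Z$, with $t$ uniform on $[0,1)$. If $1\le b/a\le\sqrt\gamma$, then $m$ and $mb/a$ fall in the same interval with probability at least $1/2$. Such a pair contributes $1/(ab)\ge1/b^2$. The expected sum of $S$ over the parts is therefore at least
\[
\frac{|\mathcal M|}4\sum_{b\le y}\frac{\#\{a:\ b/\sqrt\gamma\le a\le b,\ \gcd(a,b)=1\}}{b^2}.
\]
By inclusion--exclusion over the divisors of $b$, the numerator is $(1-\gamma^{-1/2})\varphi(b)+O(\sqrt b)$. Since $\sum_{b\le y}\varphi(b)/b^2\sim(6/\pi^2)\log y$, the whole expression is at least $c_\gamma|\mathcal M|\log\log N$ for large $N$. Some part of some partition is then the required set.
\end{Proof}

\begin{theorem}\label{thm:balanced}
For every fixed $\beta>1$, $\Lambda_\beta(N)=\Theta(\log\log N)$ as $N\to\infty$. The lower bound holds on matched inputs.
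\end{theorem}
\begin{Proof}
\emph{Upper bound.} Consider a $\beta$-balanced input with $N'\le N$ sources. Since $w_n\le\beta/N'$, \eqref{eq:Jz} gives
\begin{align}
J\le\frac{2\beta}{N'H}\sum_n\sum_{k=1}^{K_n}z_{n,k}^2.\label{eq:slots}
\end{align}
We convert this sum over slots into an integral over virtual time. The function $Z^3/3$ is periodic, and its derivative between jumps is $-HZ^2$. Its jumps in one period therefore add up to $H\|Z\|^2$. By the tiling property stated after \eqref{eq:z},
\[
\sum_n\sum_{k=1}^{K_n}\int_{z_{n,k}-s_n}^{z_{n,k}}y^2\,dy=H\|Z\|^2 .
\]
For any $z$ and $s>0$, we have $z^2\le2(z-s/2)^2+s^2/2\le(2/s)\int_{z-s}^zy^2dy+s^2/2$. Using this and $s_n\ge\smax/\beta$ in \eqref{eq:slots} gives
\begin{align}
J\le\frac{4\beta^2\|Z\|^2}{N'\smax}+\frac{\beta\smax}{N'}.\label{eq:JZ}
\end{align}

Let $\mathcal Q$ be the set of final counts, and let $K_{\min}=\min_nK_n$. The final counts add up to $K\le\beta N'K_{\min}$. Hence, $\mathcal Q_j=\mathcal Q\cap[2^jK_{\min},2^{j+1}K_{\min})$ has at most $\beta N'2^{-j}$ elements. By Franel's identity, the triangle inequality and Lemma~\ref{lem:short},
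\[
\sqrt{S(\mathcal Q)}\le\sum_{j\ge0}\sqrt{S(\mathcal Q_j)}\le C\sqrt{\beta N'\log\log N}.
\]
Together with \eqref{eq:norm} for $N'$ sources and \eqref{eq:JZ}, this gives $\av J\le C\beta^3\smax\log\log N$.

\emph{Lower bound.} Let $\gamma=\min(2,\sqrt\beta)$, take $A$ and $X$ from Lemma~\ref{lem:example}, and let $M=|A|$. Since $S(A)\le M^2$, we have $M\ge2$ for large $N$. We will add a group of sources whose gaps sample the increments of $Z_A$.

The Fourier coefficients of $Z_A$ vanish for $|\nu|<X$. For $|\nu|\ge X$, as $\delta$ ranges over $(1/(\gamma X),1/X)$, the product $\nu\delta$ ranges over an interval of length at least $1-1/\gamma$. The average of $\sin^2(\pi\nu\delta)$ is thus at least $c_\gamma$. By Parseval's identity, we can fix $\delta$ in this range with
\begin{align}
\|Z_A(\cdot+\delta)-Z_A\|^2\ge c_\gamma\|Z_A\|^2\ge c'_\gamma M\log\log N.\label{eq:delta}
\end{align}

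Let $D>M$ be a large prime. Choose $\kappa\in\{\lfloor D/\delta\rfloor,\lfloor D/\delta\rfloor+1\}$ not divisible by $D$. Form the matched input with one source of count $Da$ for each $a\in A$, and $M$ \emph{probe} sources of count $\kappa$. It has $2M\le N$ sources. For large $D$, all counts lie in $[DX,\gamma DX)$, so the input is $\beta$-balanced and each weight is at least $1/(8M)$.

The probes merge into one item of count $Q=M\kappa\ge H/3$. Since $Q$ is coprime to $D$, there is no further merge, and $Z(t)=Z_A(Dt)-\psi(Qt)$. Let $z_j$ be the value in \eqref{eq:z} for the probe slot at virtual time $j/Q$. Each probe takes every $M$th of these slots, so \eqref{eq:Jz} gives
\begin{align}
J\ge\frac1{8M}\cdot\frac1{2H}\sum_{j=1}^Q(z_{j+M}-z_j)^2\ge\frac1{48M}\cdot\frac1Q\sum_{j=1}^Q(z_{j+M}-z_j)^2.\label{eq:probe}
\end{align}

We have $z_j=Z_A(Dj/Q)+1/2$ unless the slot shares its block. This happens for at most $\sum_{a\in A}\gcd(Da,Q)\le\sum_{a\in A}a$ slots per cycle, a bound that does not depend on $D$. Also, $|z_j|\le M$ for all $j$. Multiplication by $D$ permutes the residues modulo $Q$. Therefore, as $D\to\infty$ with $A$ and $\delta$ fixed,
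\[
\frac1Q\sum_{j=1}^Q(z_{j+M}-z_j)^2=\frac1Q\sum_{j=1}^Q\Big(Z_A\Big(\frac jQ+\frac D\kappa\Big)-Z_A\Big(\frac jQ\Big)\Big)^2+o(1).
\]
The function $Z_A$ has bounded variation over a period, $Q\to\infty$, and $D/\kappa\to\delta$. Hence, the right side tends to $\|Z_A(\cdot+\delta)-Z_A\|^2$. For large $D$, \eqref{eq:delta} and \eqref{eq:probe} give $J\ge c_\beta\log\log N$.
\end{Proof}

\section{Guarantees for the SAMS Scheduler}\label{sec:sams}
So far, the counts have been part of the input. We now include the way SAMS chooses them \cite[Section~6.1]{LUA}. SAMS has two parameters: a finite set $\mathcal E$ of rounding parameters $\varepsilon\ge0$, and a number $L\ge1$ of iterations. Its first iteration finds the utilizations $\tau_n>0$, with $\sum_n\tau_n=1$, that minimize
\begin{align}
\sum_n\Big(a_n\tau_n+\frac{b_n}{\tau_n}\Big),\qquad a_n=w_ns_nu_n\Big(\frac{v_n}{s_n^2}+p_n\Big),\qquad b_n=\frac{w_ns_n(1+p_n)}{u_n}.\label{eq:sams}
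\end{align}
Let $\phi_n$ be proportional to $\tau_n/s_n$, with $\sum_n\phi_n=1$. For each $\varepsilon\in\mathcal E$, SAMS sets $K=\lceil(1+\varepsilon)/\min_n\phi_n\rceil$, rounds each $K\phi_n$ up or down to a count $K_n$ so that the total is $K$, and spreads the packets. Later iterations, which are the fixed-point iterations, adjust the coefficients in \eqref{eq:sams}. The output is the best pattern found.

\begin{theorem}\label{thm:sams}
(a) For every network, every $L\ge1$ and every $\varepsilon\in\mathcal E$, SAMS with grouped DRR satisfies
\begin{align}
\av\D\le\Big(1+\frac1{\lfloor1+\varepsilon\rfloor^2}\Big)\Delta^*+\frac52\sigma+\Lambda(N)\smax.\label{eq:end}
\end{align}
With random-start DRR, the last two terms can be replaced by $3\sigma$.

(b) Let $L=1$, and fix a nonempty finite set $\mathcal E$ of nonnegative rationals. Over networks with at most $N$ sources and deterministic unit service times, the supremum of $\D/\Delta^*$ for SAMS with grouped DRR is $\Xi(N)^{2\sqrt2+o(1)}$.
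\end{theorem}
\begin{Proof}
(a) It suffices to bound the pattern built for $\varepsilon$ in the first iteration. Let $\Phi(\tau)=\sum_nb_n/(2\tau_n)$, and let $\Phi^*$ be its minimum over utilization vectors. For a pattern with utilizations $\tau_n'=s_nf_n$,
\begin{align}
0\le F-\sum_nw_ns_n-\Phi(\tau')\le\sigma/2.\label{eq:FPhi}
\end{align}
In particular, $\Delta^*\ge\sum_nw_ns_n+\Phi^*$.

Since $0\le a_n\le\sigma$, the minimizer $\tau$ of \eqref{eq:sams} has $\Phi(\tau)\le\Phi^*+\sigma/2$. At this minimizer, $b_n/\tau_n^2-a_n$ does not depend on $n$. The numbers $b_n/(2\tau_n^2)$ thus differ by at most $\sigma/2$, and their $\tau$-weighted average is $\Phi(\tau)$. Hence, each of them is at most $\Phi^*+\sigma$.

Let $\eta=1/\lfloor1+\varepsilon\rfloor$ and $r_n=K_n/(K\phi_n)$. Since $K\phi_n\ge1+\varepsilon$, we have $1/(1+\eta)\le r_n\le1+\eta$. The utilizations after rounding are $\tau_n'=r_n\tau_n/\sum_mr_m\tau_m$. By the inequality of arithmetic and geometric means,
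\begin{align*}
\Phi(\tau')&\le(\Phi^*+\sigma)\Big(\sum_n\tau_nr_n\Big)\Big(\sum_n\frac{\tau_n}{r_n}\Big)\\
&\le\frac{\Phi^*+\sigma}4\Big(1+\eta+\frac1{1+\eta}\Big)^2\le(1+\eta^2)(\Phi^*+\sigma).
\end{align*}
With \eqref{eq:FPhi} and $\eta\le1$, this gives $F\le(1+\eta^2)\Delta^*+5\sigma/2$. The expected spreading loss is at most $\Lambda(N)\smax$ for grouped DRR, and at most $\sigma/2$ for random-start DRR.

(b) Here, $\sigma=1\le\Delta^*$, so the upper bound follows from the bound on $F$ just proved and from \eqref{eq:up}, Lemma~\ref{lem:compare} and \eqref{eq:BT}.

For the lower bound, let $d$ be a common denominator of $\mathcal E$. Choose $A$ with $|A|\le N-d-1$ whose second ratio in \eqref{eq:gal} is at least $\tilde\Gamma(N-d-1)/2$, and let $W=\sum_{a\in A}a$. Take the network of the matched input with the following counts: $2da$ for each $a\in A$, one count $4dW$, and $d$ counts equal to $1$. Their total is $K^0=d(6W+1)\le7dW$. By \eqref{eq:matched} and \eqref{eq:sandwich}, $\Delta^*<4$.

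In this network $a_n=0$, so $\phi_n$ is proportional to these counts, and $\min_n\phi_n=1/K^0$. For each $\varepsilon\in\mathcal E$, SAMS sets $K=(1+\varepsilon)K^0$. Each count other than the last $d$ is multiplied by exactly $1+\varepsilon$, since the product is an integer. The last $d$ sources receive $(1+\varepsilon)d$ slots in total. This is less than any other count, so they merge only among themselves, and no other source is merged. Therefore,
\[
\rho\ge\frac{2d}{K^0}\sum_{a,b\in A}\gcd(a,b)\ge\frac{\tilde\Gamma(N-d-1)}7
\]
for every pattern that SAMS considers. Theorem~\ref{thm:instance}, Lemma~\ref{lem:compare} and \eqref{eq:BT} complete the proof.
\end{Proof}

Part (b) covers the parameter choices called SAMS-1 and SAMS-2 in \cite{LUA}, when they are combined with grouping. Part (a) shows that grouped SAMS has $\av\D/\Delta^*\to1$ along any sequence of networks with $N\to\infty$, $\varepsilon\to\infty$ and $\Delta^*\ge N^c\sigma$ for a fixed $c>0$. For example, suppose that the weights are within a factor $\beta$ of each other and that $\sigma\le\beta\min_ns_n$. Then, whatever the drop probabilities are,
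\begin{align}
\Delta^*\ge\Phi^*\ge\frac12\Big(\sum_n\sqrt{w_ns_n}\Big)^2\ge\frac{N\sigma}{2\beta^2}.
\end{align}
For fixed $\beta$, the expected approximation ratio is then at most $1+\lfloor1+\varepsilon\rfloor^{-2}+N^{-1+o(1)}$ with grouped DRR, and at most $1+\lfloor1+\varepsilon\rfloor^{-2}+6\beta^2/N$ with random-start DRR.

\section{Conclusions}\label{sec:conc}
We have shown that the weighted AoI of DRR packet spreading is determined, up to constant factors, by the fluid value and a GCD sum of the counts. In units of the largest mean service time, grouping lowers the worst-case expected loss from $\Theta(N)$ to $\Xi(N)^{2\sqrt2+o(1)}$, and to $\Theta(\log\log N)$ on balanced inputs. This is enough for asymptotic optimality in large networks of comparable sources when the rounding is refined, but the loss is not bounded. Random initial counters bound it by $1/2$ at no extra cost in pattern size or runtime, and they give the best possible worst-case guarantee.

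Several questions remain. Our lower bound for the complete SAMS scheduler assumes $L=1$; the fixed-point iterations change the counts and may lower the worst-case ratio. We have not determined the worst-case loss as a joint function of $N$ and the pattern size. Finally, the insertion search algorithm of \cite{gau,LUA} does not produce arithmetic progressions in virtual time, so it needs a different analysis.

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE Infocom}, 2012.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5), 2021.
\bibitem{LUA} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar. Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors. arXiv:2406.15541, 2024.
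\bibitem{DRR} M.~Shreedhar and G.~Varghese. Efficient fair queueing using deficit round robin. In \emph{ACM SIGCOMM}, 1995.
\bibitem{BT} R.~de la Bret\`eche and G.~Tenenbaum. Sommes de G\'al et applications. \emph{Proc. London Math. Soc.}, 119, 2019.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.}, 26(6), 2018.
\bibitem{eywa} C.~Li, S.~Li, Q.~Liu, Y.~T. Hou, W.~Lou, and S.~Kompella. Eywa: A general approach for scheduler design in AoI optimization. In \emph{IEEE Infocom}, 2023.
\bibitem{gau} E.~O. Gamgam, N.~Akar, and S.~Ulukus. Minimizing weighted sum age of information with open-loop cyclic scheduling. In \emph{CISS}, 2024.
\bibitem{ammar} M.~H. Ammar and J.~W. Wong. The design of teletext broadcast cycles. \emph{Performance Evaluation}, 5(4), 1985.
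\bibitem{hameed} S.~Hameed and N.~H. Vaidya. Efficient algorithms for scheduling data broadcast. \emph{Wireless Networks}, 5(3), 1999.
\bibitem{barnoy} A.~Bar-Noy, R.~Bhatia, J.~Naor, and B.~Schieber. Minimizing service and operation costs of periodic scheduling. \emph{Math. Oper. Res.}, 27(3), 2002.
\bibitem{KSY} C.~Kenyon, N.~Schabanel, and N.~Young. Polynomial-time approximation scheme for data broadcast. In \emph{ACM STOC}, 2000. arXiv:cs/0205012.
\bibitem{KS} C.~Kenyon and N.~Schabanel. The data broadcast problem with non-uniform transmission times. \emph{Algorithmica}, 35, 2003.
\bibitem{brakerski} Z.~Brakerski, A.~Nisgav, and B.~Patt-Shamir. General perfectly periodic scheduling. \emph{Algorithmica}, 45, 2006.
\bibitem{bamboo} L.~G\k{a}sieniec, T.~Jurdzi\'nski, R.~Klasing, C.~Levcopoulos, A.~Lingas, J.~Min, and T.~Radzik. Perpetual maintenance of machines with different urgency requirements. arXiv:2202.01567, 2022.
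\bibitem{stride} C.~A. Waldspurger and W.~E. Weihl. Stride scheduling: Deterministic proportional-share resource management. Technical Memorandum MIT/LCS/TM-528, 1995.
\bibitem{RTV} A.~Corominas, W.~Kubiak, and N.~Moreno Palli. Response time variability. \emph{J. Scheduling}, 10, 2007.
\bibitem{wf2q} J.~C.~R. Bennett and H.~Zhang. WF$^2$Q: Worst-case fair weighted fair queueing. In \emph{IEEE Infocom}, 1996.
\bibitem{roberts} J.~W. Roberts and J.~T. Virtamo. The superposition of periodic cell arrival streams in an ATM multiplexer. \emph{IEEE Trans. Commun.}, 39(2), 1991.
\bibitem{franel} J.~Franel. Les suites de Farey et le probl\`eme des nombres premiers. \emph{G\"ottinger Nachrichten}, 1924.
\bibitem{gal} I.~S. G\'al. A theorem concerning Diophantine approximations. \emph{Nieuw Arch. Wiskunde}, 23, 1949.
\bibitem{ABS} C.~Aistleitner, I.~Berkes, and K.~Seip. GCD sums from Poisson integrals and systems of dilated functions. \emph{J. Eur. Math. Soc.}, 17, 2015.
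\bibitem{BS} A.~Bondarenko and K.~Seip. Large greatest common divisor sums and extreme values of the Riemann zeta function. \emph{Duke Math. J.}, 166, 2017.
\bibitem{LR} M.~Lewko and M.~Radziwi\l\l. Refinements of G\'al's theorem and applications. \emph{Adv. Math.}, 305, 2017.
\bibitem{GS} A.~Granville and K.~Soundararajan. Large character sums. \emph{J. Amer. Math. Soc.}, 14, 2001.
\bibitem{tenenbaum} G.~Tenenbaum. \emph{Introduction to Analytic and Probabilistic Number Theory}. American Mathematical Society, third edition, 2015.
\end{thebibliography}

\end{document}
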